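# SHARP ERROR ESTIMATES, UNIFORM IN THE CHAIN LENGTH, FOR SOME SAMPLING METHODS ON CHAIN MOLECULES WITH FINITE-RANGE INTERACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how the statistical error of the biased Random-Walk, the Langevin dynamics and Hybrid Monte Carlo depends on the length of a chain molecule. The potential is rotation invariant. It consists of convex bond terms of quadratic growth and of smooth bounded interactions, of any strength and of finite range along the chain. The dynamics start from equilibrium and are integrated exactly, and the integration time of Hybrid Monte Carlo is short or suitably randomized. For a bounded, rotation-invariant local observable at distance $\Lambda$ from the chain ends, the root mean square error at time $T$ is an explicit multiple of $(\log\min(T,\Lambda^2)/T)^{1/2}$, up to a term $O(T^{-1/2})$ which is uniform in the chain length. To leading order, the errors on all such observables are multiples of one asymptotically Gaussian variable, which a local control variate removes. For the biased Random-Walk, we also compute the exact $1/t$ tail of the correlation functions. The results apply to the united-atom alkane model without Lennard-Jones terms, smoothed near its singular configurations.

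**Mathematics Subject Classification.** 82B80, 82D60, 65C05, 65C40, 60K35.

**Keywords and phrases.** Sampling methods, chain molecules, Boltzmann-Gibbs principle, long-time tails.

&nbsp;

In molecular simulation, a canonical average

$$\langle A\rangle=\int A\,d\mu,\qquad d\mu\propto e^{-V},$$

is approximated by the average $S_T(A)$ of $A$ along a trajectory of duration $T$. A method is useful for large molecules only if the required $T$ grows slowly with the number $N$ of atoms.

Cancès, Legoll and Stoltz [5] tested this on alkanes with 5, 9 and 12 Carbon atoms, with the Lennard-Jones interactions switched off. They measured the error on the distribution of two dihedral angles near one end of the molecule. Methods based on independent proposals deteriorated quickly with $N$. The Langevin dynamics, Hybrid Monte Carlo (HMC) and the unadjusted biased Random-Walk did not.

The usual convergence theory does not account for this observation. A chain has slow collective modes [19], so that its Poincaré constant is at least of order $N^2$ (see Rem. 1). Error bounds based on this constant, including the hypocoercive bounds of [3, 6], lose a power of $N$. Besides, the torsion barriers make $V$ far from convex.

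We consider a chain whose bond vectors $r_i=q_{i+1}-q_i\in\mathbb R^3$ are indexed by a finite interval $I\subset\mathbb Z$ containing $0$. Thus $N=|I|+1$. The masses and $k_BT$ are set to 1, and the potential energy is

$$V=\sum_{i\in I}U(r_i)+\sum_{k=0}^{m}\ \sum_{i,\,i+k\in I}W_k(r_i,\dots,r_{i+k}).\tag{1}$$

All the terms are smooth and rotation invariant, $U$ is uniformly convex with quadratic growth, and the $W_k$ are bounded but neither small nor convex (see Sect. 1.1). A *local observable* is a bounded measurable function $A$ of the bonds $r_i$ with $|i|\le m$, invariant under simultaneous rotations of these bonds. Its distance to the ends of the chain is measured by $\Lambda=\operatorname{dist}(0,\mathbb Z\setminus I)$.

We address three questions, for dynamics started from equilibrium.

- **Question 1.** Is the error $S_T(A)-\langle A\rangle$ small uniformly in $N$, and what is its exact order?
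- **Question 2.** How does its leading term depend on the method and on the observable?
- **Question 3.** How fast do the time correlations of $A$ decay in a long chain?

The answers involve two static quantities. With $R=\sum_{i\in I}r_i$ the end-to-end vector, they are

$$b^2=\lim_{|I|\to\infty}\frac{\langle|R|^2\rangle}{|I|},\qquad \kappa(A)=\lim_{\Lambda\to\infty}\operatorname{Cov}(A,|R|^2).\tag{2}$$

For the three methods of Table 1, Theorem 1 states that

$$\sqrt T\,\big(S_T(A)-\langle A\rangle\big)=\kappa(A)\sqrt{\frac{\xi\,\ell}{4\pi b^2}}\;Z+O(1),\qquad \ell=1+\log\min(T,\Lambda^2).\tag{3}$$

The remainder is bounded in $L^2$, uniformly in $I$ and $T\ge1$. The variable $Z$ does not depend on $A$, and it tends to a standard Gaussian when $\ell\to\infty$.

TABLE 1. The methods covered by (3). All the dynamics are integrated exactly, and $K$ is a bound on the Hessian of $V$ in Cartesian coordinates.

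| Method | Condition on the parameters | Effective friction $\xi$ | Section |
|---|---|---|---|
| Biased Random-Walk | none | $1$ | 3.1 |
| Langevin dynamics | any fixed positive friction | the friction | 3.2 |
| HMC with fixed or random time $\tau$ | $\mathbb E\tau^4<\infty$ and $\mathbb P(\tau<\pi/\sqrt K)>0$ | $2\,\mathbb E\tau/\mathbb E\tau^2$ | 3.3 |

Near an end of the chain, where the measurements of [5] were made, the error is therefore $O(T^{-1/2})$ uniformly in $N$. In the middle of the chain, if $\kappa(A)\neq0$, the asymptotic variance grows exactly like $\log N$. In all cases, an accuracy $\varepsilon$ is reached in a time $O(\varepsilon^{-2}\log(1/\varepsilon))$, whatever the length of the molecule. Question 3 is answered for the biased Random-Walk only: in the infinite chain, $t$ times the autocorrelation of $A$ tends to $\kappa(A)^2/(8\pi b^2)$ (Thm. 2).

The closest earlier results concern conservative particle systems, the bond vectors playing here the role of the conserved density. In that language, a local observable with $\kappa(A)\ne0$ has degree two.

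- For exclusion and zero-range processes, degree two is known to be critical in dimension one [18, 20]. Central Limit Theorems in this case are proved in [4] for symmetric exclusion, and by Gu, Yang and Zhao [11] for reversible non-gradient exclusion.
- The replacement of a local function by a polynomial in the conserved quantity is the Boltzmann-Gibbs principle. Its local second-order form is due to Gonçalves and Jara [9], whose proof uses a spectral gap in finite boxes and the equivalence of ensembles. A proof without spectral gap, for polynomial observables, is given in [10].
- The relaxation theorems of [13, 17] identify the term of order $t^{-1/2}$ of the correlations. This term vanishes for our observables. Tails generated by quadratic terms are predicted by fluctuating hydrodynamics [21].

The theorems just cited deal with product invariant measures. Here the measure is not a product, the dynamics may be hypoelliptic or have no local generator, and the estimates are uniform in both $T$ and $N$.

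The main new tool is Proposition 1, a second-order Boltzmann-Gibbs principle in the form of an identity with a bounded remainder. Its proof uses neither a spectral gap in large boxes nor the equivalence of ensembles, and the resulting bounds can be transferred to inertial dynamics. We borrow the doubling of scales from [9], and the use of a Green function to build a martingale from [14, 15].

Section 1 describes the model, and Section 2 contains the static estimates. The sampling methods are studied in Section 3 and the correlation functions in Section 4. Section 5 returns to the alkane benchmark.

## 1. THE CHAIN MOLECULE

### 1.1. Assumptions and notation

The integer $m\ge1$ is fixed. It can always be increased to accommodate a given observable. The following assumptions hold in Sections 1 to 4.

- **(H1)** $U\in C^\infty(\mathbb R^3)$, its Hessian is bounded from below by a positive constant, and each of its derivatives of order at least two is bounded.
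- **(H2)** Each $W_k$ is $C^\infty$ and bounded, as is each of its derivatives.
- **(H3)** $U$ and the $W_k$ are invariant under the simultaneous action of $SO(3)$ on their arguments.

The measure $\mu=\mu_I$ is the probability measure proportional to $e^{-V}\prod_i dr_i$. All functions of the positions are functions of the bonds. We write $\|\cdot\|$ and $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms, using Euclidean norms for vectors and Hilbert-Schmidt norms for matrices. The constants $C,c>0$ may depend on $U$, $W_k$, $m$ and the parameters of the method. They never depend on $I$, $T$ or $A$.

Let $\partial_i=\nabla_{r_i}$ for $i\in I$, and $\partial_i=0$ for $i\notin I$. Greek superscripts denote components in $\mathbb R^3$. The Cartesian gradient is $D=(D_j)$, with

$$D_j=\nabla_{q_j}=\partial_{j-1}-\partial_j .$$

We fix $K$ such that the operator norm of $D^2V$ is everywhere at most $K$, for all $I$. Adjoints are taken in $L^2(\mu)$. Thus $\partial_i^*=-\partial_i+\partial_iV$, and these operators commute with one another.

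For a finitely supported real sequence $a$, we set

$$\partial(a)=\sum_ia_i\partial_i,\qquad r(a)=\sum_{i\in I}a_ir_i,\qquad(\delta a)_j=a_{j-1}-a_j .$$

The $\ell^p$ norm of $a$ is $|a|_p$, and $|a|=|a|_2$. Sequences indexed by $I$ are extended by zero. A summation by parts shows that

$$\sum_{i\in\mathbb Z}a_i=0\quad\Longrightarrow\quad\partial(a)=\sum_j\bar a_jD_j,\qquad \bar a_j=\sum_{i<j}a_i.\tag{4}$$

This holds even when the support of $a$ is not contained in $I$.

Let $\Delta$ be the discrete Laplacian on $I$ with Dirichlet conditions. The generator of the biased Random-Walk is

$$L=-D^*D=\sum_{i,j\in I}\Delta_{ij}\,\partial_i^*\cdot\partial_j .$$

Test functions $u$ are smooth, with derivatives of polynomial growth, and identities involving $D^*$ are understood against such functions. For $\langle f\rangle=0$ we define

$$\|f\|_{-1}=\sup\{\langle fu\rangle:\ \|Du\|\le1\},\qquad\|f\|_*=\|f\|+\|f\|_{-1}.$$

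In particular, $\|D^*J\|_{-1}\le\|J\|$. Finally, we set

$$H(a)=\partial^*(a)\cdot\partial^*(a)1,\qquad H=H(\mathbf 1_{\{0\}})=|\partial_0V|^2-\partial_0\cdot\partial_0V.\tag{5}$$

The function $H$ depends only on the bonds $|i|\le m$, and $\langle H\rangle=0$.

### 1.2. Decay of correlations along the chain

Let $\nu$ be the probability measure on $\mathbb R^3$ proportional to $e^{-U}$. Let $B\subset I$ be an interval with at least $m$ bonds. Both the marginal of $\mu_I$ on $B$ and its conditional law given the other bonds are proportional to $\omega_-\omega_+\,d\mu_B$. Here $\omega_-$ and $\omega_+$ are positive bounded functions of the first and of the last $m$ bonds of $B$, respectively. The following fact is classical.

**Lemma 1** (loss of memory). *Changing $\omega_-$ modifies the joint law of the bonds at distance at least $k$ from the left end of $B$ by at most $Ce^{-ck}$ in total variation. The same holds for $\omega_+$ and the right end. The constants depend only on $m$ and $\max_j\|W_j\|_\infty$.*

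*Proof.* Cut $B$ into consecutive groups of $m$ bonds, the last one having between $m$ and $2m-1$ bonds. Only adjacent groups interact, so the groups form a Markov chain. The weight $\omega_-$ affects only its initial law.

With respect to products of $\nu$, each transition density is proportional to $\mathsf k(x,y)\psi(y)$, with $C^{-1}\le\mathsf k\le C$. The densities issued from two points $x$ and $x'$ therefore have a bounded ratio. Doeblin's argument concludes the proof. □

By Lemma 1, two sets of bonds lying on either side of a gap of length $k$ are independent up to $Ce^{-ck}$ in total variation. The law of a fixed number of bonds has a bounded density with respect to a product of copies of $\nu$, so all the moments of the $r_i$ are bounded. Moreover $\langle r_i\rangle=0$ by (H3).

Hölder's inequality then shows that the joint cumulants of order at most four of the $r_i^\alpha$ decay exponentially in the diameter of the set of indices. It also gives

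$$|\operatorname{Cov}(A,r_i\cdot r_j)|\le C\|A\|_\infty e^{-c(|i|+|j|)}.$$

Expanding fourth moments into cumulants, we obtain, for every sequence $a$ and every matrix $Q$,

$$\|r(a)\|_4\le C|a|,\qquad\operatorname{Var}\Big(\sum_{i,j}Q_{ij}\,r_i\cdot r_j\Big)\le C\sum_{i,j}Q_{ij}^2.\tag{6}$$

Lemma 1 also compares two different chains: local averages converge exponentially fast when the ends recede. Hence the limits (2) exist, and $|\kappa(A)|\le C\|A\|_\infty$. With $\chi=b^2/3$ and $\Lambda_j=\operatorname{dist}(j,\mathbb Z\setminus I)$, we have

$$\Big|\tfrac13\langle r_j\cdot R\rangle-\chi\Big|\le Ce^{-c\Lambda_j},\qquad\big|\operatorname{Cov}(A,|R|^2)-\kappa(A)\big|\le C\|A\|_\infty e^{-c\Lambda}.\tag{7}$$

We next bound the forces. Translate each $r_i^\alpha$ by $-ta_i$, and use the invariance of the Lebesgue measure together with the upper bound on the Hessian of $V$ in bond variables. This gives $\langle e^{t\partial^\alpha(a)V}\rangle\le e^{Ct^2|a|^2}$ for all real $t$. Therefore

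$$\|\partial(a)V\|_{L^p}\le C_p|a|\qquad(1\le p<\infty).\tag{8}$$

**Remark 1.** For $a$ supported in $I$, we have $|a|^2=\langle r^\alpha(a)\,\partial^\alpha(a)V\rangle\le C|a|\,\|r^\alpha(a)\|$. The choice $a=\mathbf 1_I$ shows that $b>0$. Choosing for $a$ the first eigenvector of $-\Delta$, and using $\|Dr^\alpha(a)\|=|\delta a|$, we see that the spectral gap of $L$ is $O(N^{-2})$.

## 2. EXPANSION OF LOCAL OBSERVABLES

The idea of this section is as follows. A centered local function is a divergence in the bond variables, and this representation can be iterated. Spreading a derivative $\partial_i$ over $n$ bonds costs a factor $n^{1/2}$ in terms of $D$, while each of the other spread derivatives gains a factor $n^{-1/2}$. Terms with three derivatives are then summable over dyadic scales, and only the terms of order one and two remain.

### 2.1. Representation as a divergence

Let $|f|_s$ be the largest supremum norm of the partial derivatives of $f$ of order at most $s$. For $x\in I$, set

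$$[f]_{x,s}=\inf\sum_n(1+\varrho_n)^s|f_n|_s .$$

The infimum is over the countable decompositions $f=\sum_nf_n$ in which $f_n$ is $C^s$ and depends only on the bonds within distance $\varrho_n$ of $x$.

**Lemma 2** (divergence form). *Let $s\ge1$. If $[f]_{x,s+3}\le1$, or if $f=r_x^\alpha$, then*

$$f=\langle f\rangle+\sum_{i\in I}\partial_i^*\cdot F_i,\qquad\sum_{i\in I}(1+|i-x|)\,[F_i]_{x,s}\le C_s .$$

*Proof.* For an interval $B$, let $E_B$ be the conditional expectation given the bonds outside $B$. Let $W_B$ be the sum of the terms $W_k$ of (1) which involve a bond of $B$.

*Step 1: one block.* Let $B$ have bounded length, and assume that $E_Bf=0$. Then $\tilde f=fe^{-W_B}$ has zero integral against $\nu^{\otimes B}$. Let $\mathcal Q_t$ be the semigroup of the independent diffusions

$$dr_i=-\nabla U(r_i)\,dt+\sqrt2\,d\mathcal W_i,\qquad i\in B .$$

By (H1), the first derivative of their flow with respect to the initial condition is bounded by $e^{-ct}$, for every realization of the noise. By induction and Duhamel's formula, each higher derivative is bounded by $Ce^{-ct}$. Hence the functions

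$$F_i=e^{W_B}\int_0^\infty\partial_i\mathcal Q_t\tilde f\,dt,\qquad i\in B,$$

satisfy $|F_i|_s\le C|f|_{s+1}$. Moreover,

$$\sum_{i\in B}\partial_i^*\cdot F_i=-e^{W_B}\int_0^\infty\frac d{dt}\mathcal Q_t\tilde f\,dt=f.$$

The $F_i$ depend only on the variables of $f$ and on the bonds within distance $m$ of $B$.

*Step 2: alternating blocks.* We use a sweeping argument of the kind employed for one-dimensional spin systems [22]. By linearity, we may assume that $f$ is centered and depends on the bonds within distance $\varrho$ of $x$. For a large fixed integer $M$, define separators and blocks by

$$\Sigma_k=[kM,kM+m)\cap I,\qquad B_k=[(k-1)M+m,(k+1)M)\cap I .$$

Given the separators of one parity, the blocks of the other parity are independent, and the law of $B_k$ depends only on $\Sigma_{k\pm1}$. Set

$$f_0=f,\qquad f_{n+1}=\Big(\prod_{k\equiv n\ (\mathrm{mod}\ 2)}E_{B_k}\Big)f_n .$$

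The function $f_n$ is centered and depends on the bonds within distance $\varrho+2Mn$ of $x$. For $n\ge1$, it depends only on the separators with the parity of $n$.

Let $\operatorname{osc}_k$ denote the oscillation with respect to the bonds of $\Sigma_k$. By Lemma 1, we can choose $M$ so that changing $\Sigma_{k+1}$ or $\Sigma_{k-1}$ modifies the conditional law of $\Sigma_k$ by at most $1/4$ in total variation. Then, for $n\ge1$,

$$\operatorname{osc}_kf_{n+1}\le\tfrac14\big(\operatorname{osc}_{k-1}f_n+\operatorname{osc}_{k+1}f_n\big).$$

It follows that $|f_n|_0\le\sum_k\operatorname{osc}_kf_n\le C(1+\varrho)2^{-n}|f|_0$.

A derivative with respect to a conditioning variable affects at most two conditional densities. The derivatives of their logarithms with respect to such variables are bounded, by (H2). Hence any product of operators $E_{B_k}$ of the same parity is bounded for $|\cdot|_{s+1}$, independently of the number of factors. For $n\ge1$, the function $f_n$ does not depend on the variables of $f_{n+1}$, so we even have $|f_{n+1}|_{s+1}\le C|f_n|_0$. Thus

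$$|f_n|_{s+1}\le C(1+\varrho)2^{-n}|f|_{s+1}\qquad\text{for all }n\ge0.$$

Now write

$$f=\sum_{n\ge0}(f_n-f_{n+1})=\sum_{n\ge0}\ \sum_{k\equiv n}(\mathrm{Id}-E_{B_k})\Big(\prod_{k'<k,\ k'\equiv n}E_{B_{k'}}\Big)f_n .$$

For each $n$, at most $C(1+\varrho+n)$ terms are non-zero, and Step 1 applies to each of them. The sum to be estimated is therefore at most

$$C\sum_{n\ge0}(1+\varrho+n)^{s+2}(1+\varrho)2^{-n}|f|_{s+1}\le C(1+\varrho)^{s+3}|f|_{s+1}.$$

*Step 3: the bond vector.* Take $B=\{x\}$. The field $\Psi=\int_0^\infty\partial_x\mathcal Q_tr_x^\alpha\,dt$ is bounded, as are its derivatives. Since $\nu$ is centered,

$$r_x^\alpha=\partial_x^*\cdot\Psi-\Psi\cdot\partial_xW_{\{x\}}.$$

Step 2 applies to the last term. □

### 2.2. A second-order Boltzmann-Gibbs principle

**Lemma 3** (spread derivatives). *For $0\le k\le3$ and any sequences $a^1,\dots,a^k$,*

$$\|\partial^{\alpha_1*}(a^1)\cdots\partial^{\alpha_k*}(a^k)F\|_4\le C\,[F]_{x,3}\,|a^1|\cdots|a^k| .$$

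*Proof.* The function on the left is a sum of products, in each of which the $k$ directional derivatives are distributed among $F$ and some copies of $V$. The factor containing $F$ is bounded by $C[F]_{x,3}$ times the corresponding norms $|a^j|_\infty$.

A copy of $V$ carrying one derivative is controlled by (8). A copy carrying two or three derivatives is bounded pointwise by $C$ times the product of the corresponding $|a^j|$. Indeed, these derivatives of $V$ are bounded, and they vanish unless their indices are within distance $m$ of each other. Hölder's inequality gives the result. □

**Proposition 1.** *If $[f]_{x,12}\le1$, or if $f$ is a component of $r_x$, then*

$$f=\langle f\rangle+\sum_\alpha\operatorname{Cov}(f,R^\alpha)\,\partial_x^{\alpha*}1+\frac12\sum_{\alpha,\beta}\operatorname{Cov}(f,R^\alpha R^\beta)\,\partial_x^{\alpha*}\partial_x^{\beta*}1+D^*J.\tag{9}$$

*The covariances are bounded by $C$. The field $J$ satisfies, for all $a$ and $\alpha$,*

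$$\|J\|_4\le C,\qquad\|\partial^{\alpha*}(a)J\|_4\le C|a|.\tag{10}$$

*Proof.* We apply Lemma 2 three times, with $s=9$, $6$ and $3$. With summation over all indices, this gives

$$f=\langle f\rangle+\sum c_i^\alpha\,\partial_i^{\alpha*}1+\sum c_{ij}^{\alpha\beta}\,\partial_i^{\alpha*}\partial_j^{\beta*}1+\sum\partial_i^{\alpha*}\partial_j^{\beta*}\partial_k^{\gamma*}F_{ijk}^{\alpha\beta\gamma},\tag{11}$$

where the coefficients $c$ are constants and

$$\sum(1+|i-x|)|c_i^\alpha|+\sum(1+|i-x|)(1+|j-x|)|c_{ij}^{\alpha\beta}|+\sum[F_{ijk}^{\alpha\beta\gamma}]_{x,3}\le C .$$

*Terms of order one and two.* By (4), $\partial_i-\partial_x=\sum_l\bar a_lD_l$ with $|\bar a|=|i-x|^{1/2}$. We may therefore replace $i$ and $j$ by $x$ in these terms. The error has the form $D^*J$, and Lemma 3 shows that $J$ satisfies (10).

To identify the resulting coefficients, we test (11) against $R^\alpha$ and $R^\alpha R^\beta$. Since $\partial_i^\alpha R^\beta=\delta^{\alpha\beta}$ for $i\in I$ and $\langle R\rangle=0$, we find

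$$\sum_ic_i^\alpha=\operatorname{Cov}(f,R^\alpha),\qquad\sum_{i,j}\big(c_{ij}^{\alpha\beta}+c_{ij}^{\beta\alpha}\big)=\operatorname{Cov}(f,R^\alpha R^\beta).$$

*Terms of order three.* Consider one such term, with $F=F^{\alpha\beta\gamma}_{ijk}$. Let $a_n^i=2^{-n}\mathbf 1_{[i,i+2^n)}$, and set

$$X_n=\partial^{\alpha*}(a_n^i),\qquad X_n'=\partial^{\beta*}(a_n^j),\qquad X_n''=\partial^{\gamma*}(a_n^k).$$

The term under study is $X_0X_0'X_0''F$. Since $|a_n^i|=2^{-n/2}$, Lemma 3 shows that $X_nX_n'X_n''F\to0$. The operators commute, so that

$$\begin{aligned}X_nX_n'X_n''-X_{n+1}X_{n+1}'X_{n+1}''={}&(X_n-X_{n+1})X_n'X_n''+(X_n'-X_{n+1}')X_{n+1}X_n''\\&+(X_n''-X_{n+1}'')X_{n+1}X_{n+1}' .\end{aligned}$$

By (4), $X_n-X_{n+1}=\sum_l\bar a_lD_l^{\alpha*}$, where $\bar a$ has at most $2^{n+1}$ non-zero entries, all bounded by 1. The same holds for the other two differences. Applied to $F$, the right-hand side is thus of the form $D^*J_n$, and Lemma 3 yields

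$$\|J_n\|_4\le C\,2^{n/2}2^{-n}[F]_{x,3},\qquad\|\partial^{\alpha'*}(a)J_n\|_4\le C\,2^{n/2}2^{-n}|a|\,[F]_{x,3}.$$

It remains to sum over $n$, and then over the indices. □

Rotation invariance simplifies (9) considerably.

**Lemma 4** (bonds and local observables). *(i) For $a$ supported in $I$,*

$$r^\alpha(a)=\chi\,\partial^{\alpha*}(a)1+D^*J^\alpha(a),\tag{12}$$

*where $\|J^\alpha(a)\|_4\le C|a|_1$ and $\|\partial^{\beta*}(a')J^\alpha(a)\|_4\le C|a'|\,|a|_1$ for every sequence $a'$.*

*(ii) For every local observable $A$,*

$$\Big\|A-\langle A\rangle-\frac{\kappa(A)}6H\Big\|_*\le C\|A\|_\infty.\tag{13}$$

*Proof.* (i) By (H3), $\operatorname{Cov}(r_j^\alpha,R^\beta)=\frac13\langle r_j\cdot R\rangle\,\delta^{\alpha\beta}$. The tensor $\operatorname{Cov}(r_j^\alpha,R^\beta R^\gamma)$ is $SO(3)$-invariant and symmetric in its last two indices, so it vanishes.

Let $j'$ be the point of $\mathbb Z\setminus I$ closest to $j$. By (4),

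$$\partial_j=\partial_j-\partial_{j'}=\sum_l\bar a_lD_l,\qquad|\bar a|=\Lambda_j^{1/2}.\tag{14}$$

In view of (7), the error made by replacing $\frac13\langle r_j\cdot R\rangle$ with $\chi$ can then be included in $D^*J$. This proves (12) for a single bond, and the general case follows by linearity.

(ii) Let $\|A\|_\infty\le1$. The $L^2$ bound is clear. We may assume that $N>2m+2$, since for each of the finitely many shorter chains $L$ has a spectral gap.

We first regularize $A$. Let $y$ collect the positions $q_j$ with $-m\le j\le m+1$. Let $\tilde A$ be the average of $A$ over $y$, the other atoms being fixed. The conditional law of $y$ is a bounded perturbation of a uniformly log-concave measure. It therefore satisfies a Poincaré inequality with constant $C$ (see [2]), and $\|A-\tilde A\|_{-1}\le C$.

The function $\tilde A$ is rotation invariant and depends only on the bonds $|i|\le2m+1$. Since $A$ depends only on $y$, the derivatives of $\tilde A$ are sums of conditional joint cumulants of $A$ with derivatives of $V$. The latter are uniformly Lipschitz in $y$, so their centered conditional moments are bounded, by the Poincaré inequality. Hence $[\tilde A]_{0,12}\le C$.

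Proposition 1 and rotation invariance now give

$$\tilde A=\langle A\rangle+\tfrac16\tilde\kappa H+D^*J,\qquad\tilde\kappa=\operatorname{Cov}(\tilde A,|R|^2),\qquad|\tilde\kappa|+\|J\|\le C .$$

If $\Lambda\ge m+2$, then $R$ does not depend on $y$, so that $\tilde\kappa=\operatorname{Cov}(A,|R|^2)$. By (7), $|\tilde\kappa-\kappa(A)|\le Ce^{-c\Lambda}$. This last bound is trivially true for smaller $\Lambda$. We conclude by noting that $\|H\|_{-1}\le C\Lambda^{1/2}$, by (14). □

### 2.3. An approximate solution of the Poisson equation

By (13), it is enough to study the single observable $H$. Let $h_t=e^{t\Delta}\mathbf 1_{\{0\}}$ be the Dirichlet heat kernel on $I$, and let $k(t)=h_t(0)$. Then

$$h_t\cdot h_s=k(t+s),\qquad\delta h_t\cdot\delta h_s=-k'(t+s)=|\delta h_{(t+s)/2}|^2 .$$

The kernel $h_t$ is dominated by the heat kernel $h_t^{\mathbb Z}$ of the whole lattice. Together with the spectral theorem, this gives

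$$\begin{gathered}|h_t|_1\le1,\qquad|h_t|_\infty+|h_t|^2\le C(1+t)^{-1/2},\\|\delta h_t|\le C(1+t)^{-3/4},\qquad|\Delta h_t|\le C(1+t)^{-5/4}.\end{gathered}\tag{15}$$

For $0<\lambda\le1$, we define

$$g=\int_0^\infty e^{-\lambda t}\big(|r(h_t)|^2-\langle|r(h_t)|^2\rangle\big)\,dt,\qquad\Omega=\lambda\int_0^\infty e^{-\lambda t}H(h_t)\,dt.\tag{16}$$

**Lemma 5** (corrector). *There are functions $\rho_t$, independent of $\lambda$, such that $\|\rho_t\|_*\le C(1+t)^{-5/4}$ and*

$$-Lg=\chi H-\chi\Omega+\rho^\lambda,\qquad\rho^\lambda=\int_0^\infty e^{-\lambda t}\rho_t\,dt.\tag{17}$$

*Moreover, with $\ell=1+\log\min(\lambda^{-1},\Lambda^2)$,*

$$\|\Omega\|\le C\lambda^{1/2},\qquad\|g\|\le C\lambda^{-1/2},\qquad\|Lg\|+\|D^2g\|\le C,\tag{18}$$

$$\|Dg\|=b\sqrt{\frac{\ell}{2\pi}}+O(1),\qquad\operatorname{Var}(|Dg|^2)\le C\ell.\tag{19}$$

*Proof. Step 1: the equation.* We have $-L|r(a)|^2=-2\,\partial^*(\Delta a)\cdot r(a)$. Hence

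$$-L|r(h_t)|^2=-\chi\frac d{dt}H(h_t)+\rho_t,\qquad\rho_t=-2\,\partial^*(\Delta h_t)\cdot\big(r(h_t)-\chi\,\partial^*(h_t)1\big).$$

By (6), (8) and Lemma 3, $\|\rho_t\|\le C|\Delta h_t|\,|h_t|$. By (12),

$$\rho_t=-2D^*\sum_\alpha\partial^{\alpha*}(\Delta h_t)J^\alpha(h_t),$$

so that $\|\rho_t\|_{-1}\le C|\Delta h_t|\,|h_t|_1$. The bound on $\rho_t$ follows from (15). An integration by parts in $t$ gives (17).

*Step 2: proof of (18).* The bound on $\Omega$ follows from $\|H(h_t)\|\le C|h_t|^2$, and the bound on $Lg$ then follows from (17). The matrix $D^2g$ is constant, with Hilbert-Schmidt norm at most $C\int_0^\infty|\delta h_t|^2dt$.

The function $g$ is a centered quadratic form with matrix $G=\int_0^\infty e^{-\lambda t}h_t\otimes h_t\,dt$. Thus, by (6),

$$\|g\|^2\le C\sum_{i,j}G_{ij}^2=C\int_0^\infty te^{-\lambda t}k(t)^2dt\le\frac C\lambda .$$

*Step 3: the energy.* We claim that

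$$G_{00}=\int_0^\infty e^{-\lambda t}k(t)^2dt=\frac{\ell}{4\pi}+O(1).\tag{20}$$

The kernel $h_s^{\mathbb Z}$ is even and unimodal, so $h_s^{\mathbb Z}(i)\le1/\Lambda$ for $|i|\ge\Lambda$. The strong Markov property at the exit time from $I$ then gives, for $t\ge1$,

$$k(t)=h_t^{\mathbb Z}(0)+O(\Lambda^{-1})=(4\pi t)^{-1/2}+O(t^{-3/2}+\Lambda^{-1}).$$

The integral up to $t_*=\min(\lambda^{-1},\Lambda^2)$ is therefore $\ell/(4\pi)+O(1)$. The rest of the integral is bounded. If $t_*=\lambda^{-1}$, this follows from $k(t)^2\le C/t$. If $t_*=\Lambda^2$, it follows from a comparison with the half-line:

$$k(t)\le h_t^{\mathbb Z}(0)-h_t^{\mathbb Z}(2\Lambda)\le C\Lambda^2t^{-3/2}.$$

This proves (20).

We now test (17) against $g$. Since $\langle Hg\rangle=\langle\partial_0\cdot\partial_0g\rangle=6G_{00}$, we get

$$\|Dg\|^2=6\chi G_{00}+O(1+\|Dg\|)=\frac{b^2\ell}{2\pi}+O(1+\|Dg\|).$$

The first part of (19) follows.

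*Step 4: fluctuations of the energy.* We have $|Dg|^2=\sum Q_{ij}\,r_i\cdot r_j$, with the non-negative matrix

$$Q=4\iint e^{-\lambda(t+s)}(\delta h_t\cdot\delta h_s)\,h_t\otimes h_s\,dt\,ds .$$

Its trace is $-2\int_0^\infty te^{-\lambda t}(k^2)'(t)\,dt\le2G_{00}$. By (6), it is enough to bound its operator norm.

Consider the kernel

$$\mathcal K(t,s)=(1+t)^{-1/4}(1+s)^{-1/4}(2+t+s)^{-1/2}.$$

It defines a bounded operator on $L^2(\mathbb R_+)$, by Schur's test with the function $(1+t)^{-1/2}$. The Gram kernel of the family $(1+t)^{-1/4}h_t$ is at most $C\mathcal K$. Hence, for every unit vector $a$, the function $\psi(t)=(1+t)^{-1/4}|a\cdot h_t|$ has $L^2$ norm at most $C$. By (15), we also have $(1+t)^{1/4}(1+s)^{1/4}|\delta h_t\cdot\delta h_s|\le C\mathcal K(t,s)$. Thus

$$a\cdot Qa\le C\iint\mathcal K(t,s)\psi(t)\psi(s)\,dt\,ds\le C.\qquad\square$$

## 3. CONVERGENCE OF THE SAMPLING METHODS

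From now on, the initial bonds have law $\mu$, and the initial momenta are independent standard Gaussian variables. We assume $T\ge1$, and $g$ is the function (16) with $\lambda=1/T$. For each method, we establish the following two properties.

- **(P1)** $\sqrt T\,\|S_T(f)\|\le C\|f\|_*$ for every centered $f\in L^2(\mu)$.
- **(P2)** $\big\|\sqrt T\,S_T(-Lg)-\sqrt{2\xi}\,\|Dg\|\,Z\big\|\le C$, where $Z$ is centered, has variance 1, and converges in law to $\mathcal N(0,1)$ as $\ell\to\infty$.

For fixed $I$, the operator $L$ is essentially self-adjoint on $C_c^\infty$ and has a spectral gap [2]. It is therefore enough to prove (P1) for $f=Lv$ with $v\in C_c^\infty$. For such $v$, we have $\|Lv\|_{-1}=\|Dv\|$. As in hypocoercive estimates [3, 6], we use Bochner's identity

$$\|Lv\|^2=\|D^2v\|^2+\langle Dv\cdot D^2V\,Dv\rangle,$$

which gives

$$\|Dv\|+\|D^2v\|\le C\|Lv\|_* .\tag{21}$$

### 3.1. Biased Random-Walk

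The dynamics is $dq_t=-DV(q_t)\,dt+\sqrt2\,d\mathcal W_t$, and $S_T(f)=T^{-1}\int_0^Tf(q_t)\,dt$.

**Lemma 6.** *The biased Random-Walk satisfies* (P1) *and* (P2) *with $\xi=1$.*

*Proof.* Itô's formula reads

$$-\int_0^TLv\,dt=\sqrt2\int_0^TDv\cdot d\mathcal W_t-\big[v(q_t)\big]_0^T .\tag{22}$$

We add to it the same formula for the time-reversed process, which is the usual forward-backward decomposition (see [16]). The boundary terms cancel, and we obtain $\|\int_0^TLv\,dt\|\le\sqrt{2T}\,\|Dv\|$. This proves (P1).

For $v=g$, the boundary term in (22) is $O(\sqrt T)$ in $L^2$, by (18). The estimate in (P2) thus holds with

$$Z=\frac1{\sqrt T\,\|Dg\|}\int_0^TDg(q_t)\cdot d\mathcal W_t .\tag{23}$$

The quadratic variation of this stochastic integral has mean 1. By stationarity, its variance is at most $\operatorname{Var}(|Dg|^2)/\|Dg\|^4$, which tends to 0 as $\ell\to\infty$, by (19). The Central Limit Theorem for continuous martingales applies. □

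### 3.2. Langevin dynamics

For a fixed friction $\xi>0$, the dynamics is

$$dq_t=p_t\,dt,\qquad dp_t=-DV(q_t)\,dt-\xi p_t\,dt+\sqrt{2\xi}\,d\mathcal W_t,$$

and $S_T$ is defined as above.

**Lemma 7.** *The Langevin dynamics satisfies* (P1) *and* (P2).

*Proof.* Itô's formula for $\xi v+p\cdot Dv$ gives

$$-\int_0^TLv\,dt=\sqrt{2\xi}\int_0^TDv\cdot d\mathcal W_t-\big[\xi v+p\cdot Dv\big]_0^T+\int_0^T(p\otimes p-\mathrm{Id}):D^2v\,dt.\tag{24}$$

The symmetric part of the generator is $\xi\mathcal O$, with $\mathcal O=\Delta_p-p\cdot\nabla_p$. For any test function $\psi(q,p)$, the forward-backward decomposition yields

$$\Big\|\int_0^T\mathcal O\psi\,dt\Big\|\le\sqrt{2T/\xi}\;\|\nabla_p\psi\| .$$

The functions $p\cdot Dv$ and $(p\otimes p-\mathrm{Id}):D^2v$ are eigenfunctions of $\mathcal O$, with eigenvalues $-1$ and $-2$. Since $[v]_0^T=\int_0^Tp\cdot Dv\,dt$, we obtain

$$\big\|[v]_0^T\big\|\le C\sqrt T\,\|Dv\|,\qquad\Big\|\int_0^T(p\otimes p-\mathrm{Id}):D^2v\,dt\Big\|\le C\sqrt T\,\|D^2v\| .$$

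Together with $\|p\cdot Dv\|=\|Dv\|$ and (21), this proves (P1).

Now take $v=g$. By (18) and (19), $\|g\|+\|Dg\|\le C\sqrt T$ and $\|D^2g\|\le C$. The last two terms of (24) are therefore $O(\sqrt T)$ in $L^2$. We conclude as in Lemma 6, with $Z$ given by (23). □

### 3.3. Hybrid Monte Carlo

At step $k$, one draws a standard Gaussian momentum $p^k$ and an independent time $\tau^k>0$, distributed as $\tau$. The new position $q^{k+1}$ is that of $\Phi_{\tau^k}(q^k,p^k)$, where $\Phi_t$ is the Hamiltonian flow. We assume that

$$\mathbb E\tau^4<\infty,\qquad\mathbb P\big(\tau<\pi/\sqrt K\big)>0.\tag{25}$$

This covers every fixed time below $\pi/\sqrt K$. It also covers the Random Time HMC of [5], Section 2.2.6, as soon as $\tau$ has a fourth moment. After $n$ steps, we set

$$T=n\,\mathbb E\tau,\qquad S_T(f)=\frac1n\sum_{k=0}^{n-1}f(q^k).$$

**Lemma 8.** *Under* (25), *HMC satisfies* (P1) *and* (P2) *with $\xi=2\,\mathbb E\tau/\mathbb E\tau^2$.*

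*Proof.* Let $P_\tau$ be the transition operator for a given time $\tau$, and let $P=\mathbb EP_\tau$. These operators are self-adjoint contractions of $L^2(\mu)$. Choose $0<\tau_1<\tau_2<\pi/\sqrt K$ such that $\mathbb P(\tau_1\le\tau\le\tau_2)>0$.

*Step 1: derivatives of the flow.* Fix $\tau\in[\tau_1,\tau_2]$. Let $q_t$ be the trajectory issued from $(q,p)$, and let $\Xi_t=\nabla_pq_t$. We claim that the operator norms of $\Xi_t$, $t\le\tau$, and of $\Xi_\tau^{-1}$ are bounded by $C$.

The first bound follows from Gronwall's lemma. For the second one, let $y(t)=\Xi_ty_0$, so that $\ddot y=-D^2V\,y$ and $y(0)=0$. The function $z(t)=y(t)-(t/\tau)y(\tau)$ vanishes at both ends. With norms in $L^2(0,\tau)$, Wirtinger's inequality gives

$$\frac{\pi^2}{\tau^2}\|z\|^2\le\|\dot z\|^2=\int_0^\tau z\cdot D^2V\,y\,dt\le K\|z\|^2+K\sqrt\tau\,\|z\|\,|y(\tau)| .$$

Since $\pi^2/\tau_2^2>K$, we get $\|z\|\le C|y(\tau)|$. The claim then follows from

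$$\tau y_0=y(\tau)+\int_0^\tau(\tau-t)\,D^2V\,y\,dt .$$

The entries of $D^3V$ are bounded, and they vanish unless their three indices are within distance $m+1$ of each other. Thus $D^3V[y,\cdot,\cdot]$ has Hilbert-Schmidt norm at most $C|y|$. The matrix $M_t=\nabla_p^2q_t[y_0,\cdot]$ solves

$$\ddot M=-D^2V\,M-D^3V[\Xi_ty_0,\cdot,\cdot]\,\Xi_t,\qquad M_0=\dot M_0=0 .$$

By Gronwall's lemma, the Hilbert-Schmidt norm of $M_\tau$ is at most $C|y_0|$.

*Step 2: proof of* (P1). Let $v\in C_c^\infty$, and set $Y=\Xi_\tau^{-1}Dv(q_\tau)$. Then

$$\nabla_pY=\Xi_\tau^{-1}D^2v(q_\tau)\,\Xi_\tau-\Xi_\tau^{-1}\nabla_p^2q_\tau[Y,\cdot].$$

Step 1, the invariance of the canonical measure and (21) give $\|Y\|+\|\nabla_pY\|\le C\|Lv\|_*$. For $u\in C_c^\infty$, an integration by parts in $p$ yields

$$-\langle u\,Lv\rangle=\mathbb E\big[Y\cdot\nabla_p\big(u(q_\tau)-u(q)\big)\big]=\mathbb E\big[(p\cdot Y-\operatorname{div}_pY)\big(u(q_\tau)-u(q)\big)\big].$$

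In any dimension, the Gaussian divergence satisfies $\|p\cdot Y-\operatorname{div}_pY\|^2\le\|Y\|^2+\|\nabla_pY\|^2$. Besides, $\|u(q_\tau)-u(q)\|^2=2\langle u\,(1-P_\tau)u\rangle$. Therefore

$$\langle u\,Lv\rangle^2\le C\|Lv\|_*^2\,\langle u\,(1-P_\tau)u\rangle .$$

We average over $\tau\in[\tau_1,\tau_2]$, and use $1-P_\tau\ge0$ for the other values of $\tau$. The same bound follows with $P$ in place of $P_\tau$. For $f=Lv$, this means that

$$\langle f\,(1-P)^{-1}f\rangle\le C\|f\|_*^2 .$$

Finally, $\sum_{j,k<n}x^{|j-k|}\le2n/(1-x)$ for $-1\le x<1$. The spectral theorem gives (P1).

*Step 3: proof of* (P2). The second time derivative of $g$ along the flow is

$$w=Lg+(p\otimes p-\mathrm{Id}):D^2g .$$

We have $\mathbb E[w\,|\,q]=Lg$, and $\|w\|\le C$ by (18). Taylor's formula reads

$$g(q^{k+1})-g(q^k)=\tau^kp^k\cdot Dg(q^k)+e_k,\qquad e_k=\int_0^{\tau^k}(\tau^k-s)\,w\circ\Phi_s(q^k,p^k)\,ds,\tag{26}$$

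with $\|e_k\|\le C$. Set $\theta=\mathbb E\tau^2/2$, and define $f$ by $\mathbb E[e_k\,|\,q^k]=(\theta Lg+f)(q^k)$. Then $\|f\|\le C$ and, for every test function $u$,

$$\langle fu\rangle=\mathbb E\int_0^\tau(\tau-s)\,w\,\big(u\circ\Phi_{-s}-u\big)\,ds .$$

Since $\|u\circ\Phi_{-s}-u\|\le s\|p\cdot Du\|=s\|Du\|$, we find $\|f\|_*\le C$.

We now sum (26) over $k<n$. Three contributions are $O(\sqrt n)$ in $L^2$:

- the difference $g(q^n)-g(q^0)$, by (18);
- the sum of the $f(q^k)$, by (P1);
- the sum of the martingale increments $e_k-\mathbb E[e_k\,|\,q^k]$.

Hence

$$\Big\|\theta\sum_{k<n}(-Lg)(q^k)-\sqrt{2\theta n}\,\|Dg\|\,Z\Big\|\le C\sqrt n,\qquad Z=\frac{\sum_{k<n}\tau^kp^k\cdot Dg(q^k)}{\sqrt{2\theta n}\,\|Dg\|}.$$

This is the estimate in (P2), because $\xi=\mathbb E\tau/\theta$.

The variable $Z$ is a sum of martingale increments. By (19), the sum of their conditional variances tends to 1 in $L^2$ as $\ell\to\infty$. By (19) and (25), the sum of their fourth moments is then $O(1/n)$. The martingale Central Limit Theorem [12] concludes the proof. □

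### 3.4. Error of the average along one sample path

We can now answer Questions 1 and 2.

**Theorem 1.** *Assume* (H1)–(H3). *Consider the biased Random-Walk, the Langevin dynamics, or HMC under condition* (25), *integrated exactly and started from equilibrium. Let $\xi$ be given by Table 1, let $T\ge1$, and set $\ell=1+\log\min(T,\Lambda^2)$. There exist a constant $C$, independent of $I$ and $T$, and a centered random variable $Z=Z_{I,T}$ of variance 1, such that the following holds.*

*(i) For every local observable $A$,*

$$\Big\|\sqrt T\,\big(S_T(A)-\langle A\rangle\big)-\kappa(A)\sqrt{\frac{\xi\,\ell}{4\pi b^2}}\;Z\Big\|\le C\|A\|_\infty .$$

*(ii) $Z$ converges in law to $\mathcal N(0,1)$ when $T$ and $\Lambda$ go to infinity, at arbitrary relative speeds.*

*(iii) With $H$ defined by* (5), *for every local observable $A$,*

$$\Big\|S_T\Big(A-\frac{\kappa(A)}6H\Big)-\langle A\rangle\Big\|\le\frac{C\|A\|_\infty}{\sqrt T}.$$

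*Proof.* Statement (iii) follows from (13) and (P1), and (ii) is part of (P2). By (17),

$$H=-\chi^{-1}Lg+\Omega-\chi^{-1}\rho^\lambda .$$

By stationarity and (18), $\sqrt T\,\|S_T(\Omega)\|\le\sqrt T\,\|\Omega\|\le C$. By (P1), $\sqrt T\,\|S_T(\rho^\lambda)\|\le C$. Using (P2) and (19), we obtain

$$\frac{\sqrt T}6S_T(H)=\frac{\sqrt{2\xi}}{6\chi}\,b\sqrt{\frac\ell{2\pi}}\;Z+O(1)=\sqrt{\frac{\xi\,\ell}{4\pi b^2}}\;Z+O(1)$$

in $L^2$, since $6\chi=2b^2$. Combined with (iii), this gives (i). □

**Remark 2.** The rate $T^{-1/2}$ holds uniformly over all chains $I$ if and only if $\kappa(A)=0$. Otherwise, the ratio of the mean square errors of two methods run for the same time tends to the ratio of their effective frictions as $\ell\to\infty$. The parameters are fixed in this comparison, since $C$ depends on them. Control variates obtained by integration by parts, such as $H$, are classical [1]. Statement (iii) shows that a single one restores the uniform rate.

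## 4. DECAY OF CORRELATION FUNCTIONS

We turn to Question 3.

**Theorem 2.** *Assume* (H1)–(H3). *Let $A$ be a local observable, and let $\mathcal C_I(t)=\operatorname{Cov}(A(q_0),A(q_t))$ for the stationary biased Random-Walk. The limit $\mathcal C(t)=\lim_{\Lambda\to\infty}\mathcal C_I(t)$ exists for every $t\ge0$, and*

$$\lim_{t\to\infty}t\,\mathcal C(t)=\frac{\kappa(A)^2}{8\pi b^2}.$$

*Proof.* We take $\|A\|_\infty\le1$, and write $\kappa=\kappa(A)$.

*Step 1: existence of the limit.* Consider two chains which both contain $[-3n,3n]$, with $n$ large. By Lemma 1, their initial bonds can be coupled so as to agree on $[-2n,2n]$, on an event $\mathcal E$ of probability at least $1-Ce^{-cn}$. We drive both chains with the same Brownian motions, and set

$$\epsilon_j(t)=\max_{|i|\le j}\mathbb E\big[\mathbf 1_{\mathcal E}\,|r_i(t)-r_i'(t)|\big].$$

By stationarity, $\epsilon_j\le C$. The drift of $r_i$ is a Lipschitz function of the bonds within distance $m+1$. Hence

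$$\epsilon_j(t)\le C\int_0^t\epsilon_{j+m+1}(s)\,ds\qquad(j\le2n).$$

Iterating, we see that $\epsilon_m(t)\to0$ as $n\to\infty$. This proves the convergence of $\mathcal C_I(t)$ when $A$ is Lipschitz. The general case follows by approximation in $L^2(\nu^{\otimes(2m+1)})$. By reversibility, $\mathcal C$ is non-negative and non-increasing.

*Step 2: $g$ approximately solves a resolvent equation.* Let $z=\lambda/\chi$. By (17),

$$(z-L)g=\chi H+\rho^\lambda+\sigma^\lambda,\qquad\sigma^\lambda=z\int_0^\infty e^{-\lambda t}\Big(|r(h_t)|^2-\langle|r(h_t)|^2\rangle-\chi^2H(h_t)\Big)dt .$$

Let $u$ be a centered test function, $a=h_t$ and $J=J^\alpha(a)$. Applying (12) twice, we get

$$\langle r^\alpha(a)^2u\rangle=\chi^2\langle\partial^\alpha(a)^2u\rangle+\chi\big\langle(\partial^{\alpha*}(a)J)\cdot Du\big\rangle+\big\langle J\cdot D\big(r^\alpha(a)u\big)\big\rangle .$$

By Lemma 4, (6) and Hölder's inequality, the last two terms are bounded by $C(|a|\,\|Du\|+|\delta a|\,\|u\|)$. Using (15), we find

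$$|\langle\sigma^\lambda u\rangle|\le C\lambda^{1/4}\big(\|Du\|+\sqrt z\,\|u\|\big).$$

Besides, Lemma 5 gives $\|\rho^\lambda-\rho^0\|_{-1}\le C\lambda^{1/4}$, where $\rho^0=\int_0^\infty\rho_t\,dt$.

Set $\mathcal R_z=\sqrt z\,(z-L)^{-1}$. If $|\langle fu\rangle|\le\eta\,(\|Du\|+\sqrt z\,\|u\|)$ for all $u$, then the choice $u=(z-L)^{-1}f$ shows that $\|\mathcal R_zf\|\le\sqrt2\,\eta$. Consequently,

$$\Big\|\mathcal R_z(A-\langle A\rangle)-\frac\kappa{6\chi}\sqrt z\,g\Big\|\le\|\mathcal R_zf_I\|+C\lambda^{1/4},\tag{27}$$

where

$$f_I=A-\langle A\rangle-\frac\kappa6H-\frac\kappa{6\chi}\rho^0 .$$

The function $f_I$ does not depend on $\lambda$, and $\|f_I\|_*\le C$ by Lemmas 4 and 5.

*Step 3: the remainder.* Let $\mathsf m_I$ be the spectral measure of $-L$ associated with $f_I$. It satisfies $\int(1+x^{-1})\,d\mathsf m_I\le C$. Choose a sequence of chains with $\Lambda\to\infty$ along which $\mathsf m_I$ converges vaguely on $[0,\infty)$. The limit $\mathsf m$ satisfies the same bound. Along this sequence,

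$$\|\mathcal R_zf_I\|^2\longrightarrow\int\frac z{(z+x)^2}\,d\mathsf m(x).$$

The integrand is at most $1/(4x)$. By dominated convergence, the right-hand side tends to 0 as $z\to0$.

*Step 4: the main term.* Let $\Gamma(t,s)=\frac13\langle r(h_t)\cdot r(h_s)\rangle$. For $t\ge s$, we test (12), written with $a=h_s$, against $r^\alpha(h_t)$. By (15) and symmetry, for all $t,s\ge0$,

$$\Gamma(t,s)=\chi\,k(t+s)+O\big((1+t+s)^{-3/4}\big).$$

The covariance of $|r(h_t)|^2$ and $|r(h_s)|^2$ equals $6\,\Gamma(t,s)^2$ plus fourth cumulants. By Section 1.2 and (15), the latter contribute at most

$$C|h_t|_4^2\,|h_s|_4^2\le C(1+t)^{-3/4}(1+s)^{-3/4}.$$

After integration,

$$\|g\|^2=6\chi^2\int_0^\infty te^{-\lambda t}k(t)^2dt+O(\lambda^{-3/4}).$$

As $\Lambda\to\infty$, $k(t)$ tends to $h_t^{\mathbb Z}(0)$, which is equivalent to $(4\pi t)^{-1/2}$ for large $t$. Hence the upper and lower limits of $z\|g\|^2$ as $\Lambda\to\infty$ both tend to $3\chi/(2\pi)$ when $\lambda\to0$.

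*Step 5: conclusion.* By the spectral theorem,

$$\|\mathcal R_z(A-\langle A\rangle)\|^2=z\int_0^\infty te^{-zt}\,\mathcal C_I(t)\,dt .$$

Steps 1, 3 and 4, inserted in (27), give

$$\lim_{z\to0}z\int_0^\infty te^{-zt}\,\mathcal C(t)\,dt=\Big(\frac\kappa{6\chi}\Big)^2\frac{3\chi}{2\pi}=\frac{\kappa^2}{8\pi b^2}.$$

By Karamata's Tauberian theorem ([7], Chap. XIII.5), $t^{-1}\int_0^ts\,\mathcal C(s)\,ds$ has the same limit as $t\to\infty$. Since $\mathcal C$ is non-increasing, for every $\gamma>1$,

$$\mathcal C(\gamma t)\le\frac2{(\gamma^2-1)t^2}\int_t^{\gamma t}s\,\mathcal C(s)\,ds\le\mathcal C(t).$$

We multiply by $t$, let $t\to\infty$, and then let $\gamma\to1$. □

## 5. APPLICATION TO LINEAR ALKANES

### 5.1. Description of the model

The discrepancy tests of [5], Section 4.2, use the potential

$$V=\sum_i\tfrac12k_0(|r_i|-d_0)^2+\sum_i\tfrac12k_\theta(\theta_i-\theta_0)^2+\sum_iu_{\rm tors}(\cos\phi_i),\tag{28}$$

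where $u_{\rm tors}$ is a polynomial. Here $\theta_i$ is the angle between $r_i$ and $r_{i+1}$. We denote by $\phi_i\in(-\pi,\pi]$ the dihedral angle around the bond $r_i$, with $\phi_i=0$ in the *trans* conformation.

This potential has the form (1), with

$$U(r)=\tfrac12k_0|r|^2-k_0d_0\sqrt{|r|^2+4d_0^2}.$$

The function $U$ satisfies (H1), since $\nabla^2U\ge k_0/2$. The remaining terms $W_0$, $W_1$, $W_2$ are bounded and rotation invariant. They fail to be smooth only where a bond vanishes or two consecutive bonds are collinear.

We therefore replace each $W_k$ by $\zeta W_k+(1-\zeta)\sup W_k$. Here $\zeta$ is a product of smooth cut-off functions of the quantities $|r_i|$ and $\sin\theta_i$ involved in $W_k$. Each cut-off takes values in $[0,1]$, vanishes below $\varepsilon$ and equals 1 above $2\varepsilon$. For every $\varepsilon>0$, this *smoothed alkane model* satisfies (H1)–(H3).

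The constants of Lemma 1 do not depend on $\varepsilon$, and that lemma also applies to (28). The series defining $b^2$ and $\kappa(A)$ thus converge uniformly in $\varepsilon$, as do the infinite-chain limits of their terms. By dominated convergence, $b^2$ and $\kappa(A)$ tend to their values for (28) as $\varepsilon\to0$.

### 5.2. Computation of the constants

For (28), the bond lengths, bending angles and dihedral angles are independent. Set

$$\bar d=\langle|r_0|\rangle,\quad\gamma=\langle\cos\theta_0\rangle,\quad\sigma=\langle\sin\theta_0\rangle>0,\quad\eta=\langle\cos\phi_0\rangle,\quad\Theta=(1-\gamma)(1+\eta\gamma)-\eta\sigma^2,$$

where, inside the brackets, $\theta_0$ stands for the bending angle of index 0. The following computation is of a classical type in chain statistics [8].

**Lemma 9.** *For the potential* (28), *$\Theta\ne0$ and, for every bounded measurable function $F$,*

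$$b^2=\langle|r_0|^2\rangle+2\bar d^{\,2}\Big(\frac{1+\eta\gamma}\Theta-1\Big),\qquad\kappa\big(F(\phi_0)\big)=2\Big(\frac{\bar d\,\sigma}\Theta\Big)^2\operatorname{Cov}\big(F(\phi_0),\cos\phi_0\big).$$

*Proof.* We work in the infinite chain. Let $\hat r_i=r_i/|r_i|$, and let $n_i^\pm$ be the normalized component of $\hat r_{i\pm1}$ orthogonal to $\hat r_i$. Then $n_i^-\cdot n_i^+=\cos\phi_i$, and

$$\hat r_{i+1}=\cos\theta_i\,\hat r_i+\sin\theta_i\,n_i^+,\qquad n_{i+1}^-=\sin\theta_i\,\hat r_i-\cos\theta_i\,n_i^+ .$$

By reflection symmetry, there are real numbers $x,y$ such that

$$\sum_{j>i}\mathbb E[\hat r_j\,|\,\hat r_i,n_i^+]=x\,\hat r_i+y\,n_i^+ .$$

The series converges by Lemma 1. Averaging $n_{i+1}^+$ over $\phi_{i+1}$ gives $\eta\,n_{i+1}^-$. One step of the recursion therefore yields

$$x=(1+x)\gamma+y\eta\sigma,\qquad y=(1+x)\sigma-y\eta\gamma .$$

It follows that $\Theta y=\sigma$ and $\Theta(1+x)=1+\eta\gamma$. In particular, $\Theta\ne0$. The first formula is then $b^2=\langle|r_0|^2\rangle+2\bar d^{\,2}x$.

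The product $r_i\cdot r_j$ is independent of $\phi_0$ unless $i$ and $j$ have opposite signs. Given $(\hat r_0,n_0^-,n_0^+)$, the two half-chains are independent, and they play symmetric roles. Hence

$$\kappa(F(\phi_0))=2\bar d^{\,2}\operatorname{Cov}\Big(F(\phi_0),\,(x\hat r_0+yn_0^-)\cdot(x\hat r_0+yn_0^+)\Big)=2\bar d^{\,2}y^2\operatorname{Cov}\big(F(\phi_0),\cos\phi_0\big).\qquad\square$$

### 5.3. Discrepancy of the sample

Fix a second dihedral angle $\phi_j$, and a grid $\psi_k=-\pi+2\pi k/n_0$ with $n_0\ge3$. The criterion reported in the tables of [5] is

$$\mathcal D_T=\max_{1\le k,l\le n_0}\big|S_T(A_{kl})-\langle A_{kl}\rangle\big|,\qquad A_{kl}=\mathbf 1_{\{\phi_0\le\psi_k,\ \phi_j\le\psi_l\}} .$$

**Corollary 1.** *Consider the smoothed alkane model and one of the dynamics of Theorem 1. With $\kappa^*=\max_{k,l}|\kappa(A_{kl})|$,*

$$\Big\|\sqrt T\,\mathcal D_T-\kappa^*\sqrt{\frac{\xi\,\ell}{4\pi b^2}}\;|Z|\Big\|\le C .$$

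*The constant $C$ may depend on $\varepsilon$, $j$ and $n_0$, but not on $I$ or $T$. Moreover, $\kappa^*>0$ when $\varepsilon$ is small enough.*

*Proof.* The estimate follows from Theorem 1, because the same variable $Z$ serves for all the $A_{kl}$.

For the potential (28), consider the function $\psi\mapsto\langle(\cos\phi_0-\eta)\mathbf 1_{\{\phi_0\le\psi\}}\rangle$. It vanishes at $-\pi$ and, by symmetry, at 0. In between, it is strictly decreasing and then strictly increasing, so it is negative at $\psi_1$. By Lemma 9, $\kappa(A_{1n_0})\ne0$. This remains true for small $\varepsilon$, by Section 5.1. □

For angles near an end of the molecule, the discrepancy is thus $O(T^{-1/2})$ for all chain lengths. For angles in the middle of a long molecule, with $\varepsilon$ small and $T\ge N^2$, it is of exact order $(\log N/T)^{1/2}$.

## 6. CONCLUSION AND PROSPECTS

For the chains considered here, the slow modes cost at most a logarithm when a local observable is sampled. The coefficient of this logarithm is the product of an equilibrium quantity and of the effective friction of the method. This gives a theoretical basis to the robustness observed in [5], and it also shows where that robustness stops.

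Several questions remain open.

- The constant $C$ of Theorem 1 contains the cost of crossing the torsion barriers. It is not estimated here, and it may well dominate the logarithm for chains of moderate length.
- The time discretization, the Metropolis correction and the transient from a non-equilibrium configuration are not treated.
- Fixed HMC times above $\pi/\sqrt K$, such as those of the experiments of [5], are not covered.
- Bounded smooth pair interactions between atoms at a bounded distance along the chain are allowed, but Lennard-Jones interactions between all pairs are not. Lemma 1 does not apply to a self-avoiding chain, and the logarithmic law need not persist in that case.

## REFERENCES

[1] R. Assaraf and M. Caffarel, Zero-variance principle for Monte Carlo algorithms. *Phys. Rev. Lett.* **83** (1999) 4682–4685.

[2] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer (2014).

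[3] E. Bernard, M. Fathi, A. Levitt and G. Stoltz, Hypocoercivity with Schur complements. *Ann. H. Lebesgue* **5** (2022) 523–557.

[4] C. Bernardin, P. Gonçalves and S. Sethuraman, Occupation times of long-range exclusion and connections to KPZ class exponents. *Probab. Theory Relat. Fields* **166** (2016) 365–428.

[5] E. Cancès, F. Legoll and G. Stoltz, Theoretical and numerical comparison of some sampling methods for molecular dynamics. *ESAIM: M2AN* **41** (2007) 351–389.

[6] Y. Cao, J. Lu and L. Wang, On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* **247** (2023) 90.

[7] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn. Wiley (1971).

[8] P.J. Flory, *Statistical Mechanics of Chain Molecules*. Interscience (1969).

[9] P. Gonçalves and M. Jara, Scaling limits of additive functionals of interacting particle systems. *Comm. Pure Appl. Math.* **66** (2013) 649–677.

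[10] P. Gonçalves, M. Jara and M. Simon, Second order Boltzmann-Gibbs principle for polynomial functions and applications. *J. Stat. Phys.* **166** (2017) 90–113.

[11] C. Gu, L. Yang and L. Zhao, Scaling limit of additive functionals for reversible non-gradient exclusion process: critical cases. Preprint arXiv:2606.13442 (2026).

[12] P. Hall and C.C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press (1980).

[13] E. Janvresse, C. Landim, J. Quastel and H.-T. Yau, Relaxation to equilibrium of conservative dynamics. I: Zero-range processes. *Ann. Probab.* **27** (1999) 325–360.

[14] C. Kipnis, Fluctuations des temps d'occupation d'un site dans l'exclusion simple symétrique. *Ann. Inst. H. Poincaré Probab. Statist.* **23** (1987) 21–35.

[15] C. Kipnis and S.R.S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** (1986) 1–19.

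[16] T. Komorowski, C. Landim and S. Olla, *Fluctuations in Markov Processes*. Springer (2012).

[17] C. Landim and H.-T. Yau, Convergence to equilibrium of conservative particle systems on $\mathbb Z^d$. *Ann. Probab.* **31** (2003) 115–147.

[18] J. Quastel, H. Jankowski and J. Sheriff, Central limit theorem for zero-range processes. *Methods Appl. Anal.* **9** (2002) 393–406.

[19] P.E. Rouse, A theory of the linear viscoelastic properties of dilute solutions of coiling polymers. *J. Chem. Phys.* **21** (1953) 1272–1280.

[20] S. Sethuraman and L. Xu, A central limit theorem for reversible exclusion and zero-range particle systems. *Ann. Probab.* **24** (1996) 1842–1870.

[21] H. Spohn, Fluctuating hydrodynamics approach to equilibrium time correlations for anharmonic chains. Preprint arXiv:1505.05987 (2015).

[22] B. Zegarliński, Log-Sobolev inequalities for infinite one dimensional lattice systems. *Comm. Math. Phys.* **133** (1990) 147–162.
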